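# Leave-out Folds: Towards Sharp Generalization Bounds for Open-world Prompt Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Open-world prompt tuning learns a base-to-new detector without seeing a new class. Gated Mixture-of-Prompts (GMoP) does so by splitting the $C$ base classes $K$ times into pseudo-base and pseudo-new parts. Its guarantee (Hua et al., 2025) contains an error $\sqrt{d\log K/K}$, where $d$ is the prompt complexity, and a shift term between real and pseudo partitions. We seek a bound that converges with few partitions **(P1)**, transfers to real new classes **(P2)**, and is optimal **(P3)**. For arbitrary classes and standard detection scores, we first show that disjoint folds reduce the partition error to $1/K+d\log K/C$. For independently drawn classes, we then eliminate the shift between real and pseudo partitions. With folds of a suitable size, the averaged detector has generalization gap
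$$O\Big(\big(d/(KC)\big)^{1/3}+\sqrt{d/C}\Big).$$
A matching lower bound holds for every data-independent choice of $K$ partitions and every way of mixing the sub-detectors. Hence one partition already gives a vanishing gap, and about $\sqrt{C/d}$ partitions are necessary and sufficient for the best rate.

## 1. Introduction

In Open-world Prompt Tuning (OPT), a vision-language model is tuned on base classes and tested on base and new classes together (Zhou et al., 2024). Hua et al. (2025) introduced the metric $\mathsf{OpenworldAUC}$ for this task and the method GMoP for optimizing it. GMoP trains $K$ sub-detectors with a gated ranking loss. Each sub-detector treats some base classes as if they were new.

Their main result, Theorem 5.2, bounds the population risk by the training objective, the zero-shot loss on new classes, and a stochastic error. We would like that error to have three properties:

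- **(P1)** It vanishes as the data grow, even when $K$ stays small.
- **(P2)** It accounts for the passage from pseudo-new to real new classes.
- **(P3)** It is matched by a lower bound.

Sec. 3 explains why the existing bound does not deliver them. This leads to the question of the paper: *How small can the generalization gap be made with $K$ pseudo partitions of $C$ classes?*

**Table 1.** Bounds for GMoP, with confidence, covering and stability constants held fixed. Each also has an image-sampling term, from which we remove a logarithm.

| Bound | Partition error | Shift term |
|---|---|---|
| Hua et al. (2025) | $\sqrt{d\log K/K}$ | real versus pseudo partitions |
| Thm. 4.2, arbitrary classes | $1/K+d\log K/C$ | the same |
| Thm. 4.3, random classes | $(d/(KC))^{1/3}+\sqrt{d/C}$ | zero if base and new classes share a source |
| Thm. 4.5, lower bound | $(d/(KC))^{1/3}+\sqrt{d/C}$ | zero |

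The answer comes from a trade-off in the number $m$ of classes that each partition holds out. A sub-detector is not trained to accept those classes, which costs $m/C$. Together, the partitions simulate $Km$ new classes, which leaves an estimation error $\sqrt{d/(Km)}$. The second statement needs care, because a class held out by one sub-detector is part of all the others.

Our contributions are the following.

- **Faster rate in $K$.** With no assumption on the classes, disjoint folds reduce the partition error to at most the order of its square.
- **Guarantee on real new classes.** For random classes, we bound the risk of the deployed detector with no term comparing real and pseudo partitions. We also determine the cost of combining sub-detectors by their maximum.
- **Optimality.** The rate is sharp in $K$, $C$ and $d$ simultaneously, with no logarithmic gap.

## 2. Problem Formulation

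**Data.** A class $z=(t,P)$ consists of a name $t$ and an image distribution $P$. Let $\mu_z$ be the law of $(x,t)$ with $x\sim P$. The base classes are $Z_i=(t_i,P_i)$ for $i\in[C]$, where $C\ge2$. Given the classes, we draw $n$ independent images from each, so the sample size is $N_b=nC$.

For $B\subseteq[C]$, let $t_B$ be the multiset of names, $\mu_B$ the average of $\mu_{Z_i}$ over $i\in B$, and $\hat\mu_B$ its empirical version. Put $\mu=\mu_{[C]}$, and let $\nu'$ be the law of a new-domain example.

In the *random-class model*, the $Z_i$ are i.i.d. from an arbitrary law $\Pi$, and we put $\nu=\int\mu_z\,\Pi(dz)$. If the new classes are also drawn from $\Pi$, then $\nu'=\nu$.

**Model.** Let $\theta\in\Theta$ collect all learnable prompts. The base classifier has logits $s^\theta(x,t)$ and the zero-shot classifier has fixed logits $s^0(x,t)$. The gates are $\varphi_b=\sigma(s^\theta)$ and $\varphi_n=\sigma(s^0)$, where $\sigma$ is the sigmoid.

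Partition $k$ has a pseudo-new set $F_k$ and a pseudo-base set $B_k=[C]\setminus F_k$, both nonempty. Its sub-detector is
$$r_k(x)=r_k^\theta(x;t_{B_k})\in[0,1].$$
We call the map $r_k^\theta(\cdot\,;\cdot)$ a *rule*. Different rules may share a prompt or use separate ones. A rule that ignores its second argument is a plain function of $x$, as in the hypothesis class of Hua et al.

**Risks.** For a detector $r$ with values in $[0,1]$, the gated ranking risk is
$$Q_\theta(r;\alpha,\beta)=\mathbb E_{(x,t)\sim\alpha,\ (x',t')\sim\beta}\Big[\varphi_b(x,t)\,\big(1-r(x)+r(x')\big)^2\,\varphi_n(x',t')\Big].$$
Let $\mathsf{CE}_b$ and $\mathsf{CE}_n$ be the population cross-entropies of the two classifiers. The GMoP objective is
$$\hat{\mathcal R}'(\theta)=\widehat{\mathsf{CE}}_b(\theta)+\hat Q(\theta),\qquad \hat Q(\theta)=\frac1K\sum_{k=1}^KQ_\theta(r_k;\hat\mu_{B_k},\hat\mu_{F_k}).$$
When the detector $r$ is deployed, the population risk is
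$$\mathcal R(\theta,r)=\mathsf{CE}_b(\theta)+\mathsf{CE}_n+Q_\theta(r;\mu,\nu').$$
We write $r_{\rm avg}=\frac1K\sum_kr_k$ and $r_{\max}=\max_kr_k$.

**Complexity.** Let $\rho(\theta,\theta')$ be the largest sup-norm distance between corresponding logits or rules. Following Hua et al., we make two assumptions:

- $(\Theta,\rho)$ has an $\epsilon$-net of size at most $(A/\epsilon)^d$ for each $\epsilon\in(0,1]$, where $A\ge3$ and $d\ge1$.
- The base cross-entropy loss is at most $\ell_c$.

For $\delta\in(0,1)$, put
$$D=d\log A+\log(2/\delta).$$
The letter $c$ denotes universal constants. All maps are assumed measurable.

## 3. The Existing Bound and Its Limitations

Up to constants and loss bounds, Hua et al. (2025, Theorem 5.2) state that
$$\mathcal R\lesssim\hat{\mathcal R}'+\mathsf{CE}_n+\sqrt{\frac{d\log(AK)}K}+\sqrt{\frac{d\log(AN_b)}{N_b}}+\frac{\|\mathcal E-\mathcal E'\|_\infty}{(C+C_n)!}.\tag{1}$$
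Here $C_n$ is the number of new classes, and $\mathcal E,\mathcal E'$ are the laws of real and pseudo partitions.

### 3.1 Partition Error

The third term of (1) is at least of constant order unless $K$ exceeds $d$. It does not decrease with more images or more classes, so **(P1)** fails. GMoP is run with $K=3$.

### 3.2 Shift Term

The last term of (1) is derived as an upper bound on the $L^1$ distance between $\mathcal E$ and $\mathcal E'$. The factorial only offsets the normalization of densities on a simplex. A real partition contains classes outside the base set, and a pseudo partition never does. As laws of partitions, $\mathcal E$ and $\mathcal E'$ are therefore mutually singular, and their $L^1$ distance is maximal. Thus **(P2)** is left open.

### 3.3 Maximum of the Sub-detectors

GMoP deploys $r_{\max}$. For this choice, no analysis can remove the shift in general. The proof of the next proposition is in App. A.1.

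**Proposition 3.1.** *For every $C$ and every fixed choice of $K$ partitions, there are a law $\Pi$ and a single hypothesis $\theta$ such that $\mathbb E\hat Q(\theta)=1/(4K)$ and $Q_\theta(r_{\max};\mu,\nu)=1/4$.*

**Remark.** Each sub-detector can raise false alarms on a different $1/K$ fraction of the images, and the maximum collects all of them. Our main theorem therefore uses the average, as in the leave-out ensembles of Vyas et al. (2018).

## 4. A Sharp Generalization Bound

We first isolate a property of the usual detection scores. We then improve (1) for arbitrary classes, remove the shift for random classes, and prove optimality.

### 4.1 Stable Rules

**Definition 1.** A *share system with budget $L$* assigns a number $p(t\mid B)\ge0$ to each member $t$ of each finite multiset $B$, so that
$$\sum_{t\in B}p(t\mid B)\le L,\qquad p(t\mid B)\le p(t\mid B')\quad\text{for }t\in B'\subseteq B.$$
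Sums count multiplicity. For $L\ge1$, a rule $r$ is *$L$-stable* if each image $x$ has a share system $p_x$ with budget $L$ such that
$$|r(x;B)-r(x;B')|\le\sum_{t\in B\setminus B'}p_x(t\mid B)\qquad\text{for }\emptyset\ne B'\subseteq B.$$

The standard scores have this property, as shown in App. A.2.

**Proposition 4.1.** *Let $u\in[0,1]$, $w>0$ and $w_0\ge0$ be arbitrary functions. Rules that ignore $B$ are $1$-stable, and so are*
$$\max_{t\in B}u(x,t),\qquad\frac{\max_{t\in B}w(x,t)}{w_0(x)+\sum_{t\in B}w(x,t)},\qquad\frac{\sum_{t\in B}w(x,t)}{w_0(x)+\sum_{t\in B}w(x,t)}.$$

**Remark.** These include the maximum similarity, the maximum softmax probability at any temperature, and the sigmoid of the log-sum-exp score. One name may still change the score of every image by a constant, so the condition is much weaker than uniform stability of order $1/C$.

### 4.2 A First Improvement for Arbitrary Classes

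The proof of (1) compares the $K$ partitions with an average over all partitions. This requires a sub-detector for every partition, so here all sub-detectors use a common rule. Define
$$\bar Q(\theta)=\mathbb E_F\,Q_\theta\big(r^\theta(\cdot\,;t_{[C]\setminus F});\mu_{[C]\setminus F},\mu_F\big),$$
where $F$ is a uniform subset of size $C/K$. Let $r$ be any deployed detector, which may depend on $\theta$, and put
$$\mathsf{Shift}=\sup_\theta\big[Q_\theta(r;\mu,\nu')-\bar Q(\theta)\big].$$
This is the quantity that Hua et al. bound by the last term of (1). The next theorem is proved in App. B.4.

**Theorem 4.2.** *Fix arbitrary base classes, and let $K\ge2$ divide $C$. Let $F_1,\dots,F_K$ be a uniformly random split of $[C]$ into equal folds. Suppose the common rule is $L$-stable for every $\theta$. With probability at least $1-\delta$, for all $\theta$,*
$$\mathcal R(\theta,r)\le\hat{\mathcal R}'(\theta)+\mathsf{CE}_n+cL\Big(\frac1K+\frac{D+d\log K}{C}\Big)+c(1+\ell_c)\sqrt{\frac D{N_b}}+\mathsf{Shift}.$$
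*If the rule ignores the names, the third term can be replaced by $4/K$. If $K=C$, it can be dropped.*

**Remark.** Since $K\le C$, for fixed $L$ and $\delta$ the third term is at most of the order of the square of its counterpart in (1). When one function is scored on every partition, as in the proof of (1), the complexity disappears from this term. The gain comes from using disjoint folds, whereas that proof treats the partitions as independent.

### 4.3 Generalization to Real New Classes

Our main result replaces $\mathsf{Shift}$ by explicit terms. Its proof is in App. B.

**Theorem 4.3.** *In the random-class model, let $F_1,\dots,F_K$ be disjoint sets of size $m\le C/2$, chosen independently of the data. Put $\Lambda=\min\{L,K\}$ if all rules are $L$-stable, and $\Lambda=K$ for arbitrary rules. Let*
$$\varepsilon=\frac{4m}C+c\sqrt{\frac{\Lambda D}{Km}}.$$
*With probability at least $1-\delta$, for all $\theta$,*
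$$Q_\theta(r_{\rm avg};\mu,\nu)\le\frac1K\sum_{k=1}^KQ_\theta(r_k;\mu,\nu)\le\hat Q(\theta)+\varepsilon,\tag{2}$$
*and, for every new-domain law $\nu'$,*
$$\mathcal R(\theta,r_{\rm avg})\le\underbrace{\hat{\mathcal R}'(\theta)+\mathsf{CE}_n}_{\rm(a)}+\underbrace{\varepsilon+c(1+\ell_c)\sqrt{D/N_b}}_{\rm(b)}+\underbrace{4\,\mathrm{TV}(\nu',\nu)}_{\rm(c)}.\tag{3}$$
*For any $1\le K\le C$, the choice $m=\lfloor\min\{(\Lambda DC^2/K)^{1/3},\,C/K,\,C/2\}\rfloor$ gives*
$$\varepsilon\le c\Big(\frac{\Lambda D}{KC}\Big)^{1/3}+c\sqrt{\frac{\Lambda D}C}.\tag{4}$$

**Theoretical insights.**

- **(a) Training and zero-shot errors.** These are the same as in (1), with coefficient one.
- **(b) Stochastic error.** For every fixed $K$ and $D$, $\varepsilon$ tends to zero as $C$ grows, even without stability. This gives **(P1)**. For stable rules, (4) is at most of order $\sqrt{D/K}$, and it is of strictly smaller order when $K=o(C)$. Ordinary folds, with $m=C/K$, give $4/K+c\sqrt{\Lambda D/C}$. Smaller folds are better when $K$ is small.
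- **(c) Domain shift.** This term is zero when base and new classes come from the same source, even if no new class coincides with a base class. This gives **(P2)**.

The law $\nu$ averages over the draw of new classes. For a trained $\theta$, the ranking risk on $C_n$ realized classes from $\Pi$ is within $\sqrt{8\log(2/\delta)/C_n}$ of this average with probability $1-\delta$, by Hoeffding's inequality.

The theorem also covers the maximum.

**Corollary 4.4.** *On the same event, $Q_\theta(r_{\max};\mu,\nu)\le K(\hat Q(\theta)+\varepsilon)$. If the sub-detectors share an $L$-stable rule that is nondecreasing in $B$, then*
$$Q_\theta(r_{\max};\mu,\nu)\le\hat Q(\theta)+\varepsilon+8L/K.$$

By Prop. 3.1, the factor $K$ in the first bound cannot be reduced. The second bound applies to the first and third scores of Prop. 4.1 when the detector prompt is shared.

### 4.4 A Matching Lower Bound

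A *design* is any choice of $K$ pseudo partitions that is independent of the data. It may be random, and its pseudo-new sets may overlap and have different sizes.

A *mixture* is any detector satisfying $\min_kr_k\le r\le\max_kr_k$ pointwise. This includes the average, the maximum, the median, and every image-dependent convex weighting, even one chosen with knowledge of $\Pi$. The next theorem is proved in App. C.

**Theorem 4.5.** *For all integers $C\ge2$ and $K,d,n\ge1$ and every design, there are a law $\Pi$ and a family of at most $2^d$ hypotheses, each with a common $1$-stable rule, such that*
$$\mathbb E\sup_\theta\Big[\inf_{\text{mixtures }r}Q_\theta(r;\mu,\nu)-\hat Q(\theta)\Big]\ge\frac1{50}\min\Big\{1,\Big(\frac d{KC}\Big)^{1/3}+\sqrt{\frac dC}\Big\}.$$

**Remark.** Such a family satisfies the covering assumption with $A=3$. For the converse, fix the fold size given by $\delta=1/2$ and integrate the tail bound (2). For constant $L$ and $A$ and all $K\le C$, the best worst-case expected gap over designs and mixtures is therefore
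$$\Theta\Big(\min\big\{1,\ (d/(KC))^{1/3}+\sqrt{d/C}\big\}\Big).$$
This gives **(P3)**. For $d\le C$, the rate improves until $K\asymp\sqrt{C/d}$. Beyond that point, neither more partitions nor more images per class can improve it.

## 5. Related Work

### 5.1 Open-world Prompt Tuning

Ensembles that hold out classes as pseudo-outliers appear in Vyas et al. (2018). Zhou et al. (2024) brought them to prompt tuning, with an analysis that assumes a bound on the population loss of the detector. The closest result is that of Hua et al. (2025), from whom we take the objective, the covering assumption, and the separation of image error from partition error. We know of no later improvement of their bound. The random-class model has been used before, for example by Zheng et al. (2018).

### 5.2 Cross-validation

Our objective is a form of cross-validation over classes, with a pairwise loss. Blum et al. (1999) showed that a $K$-fold estimate for the averaged hypothesis is no worse than a single hold-out. Lemma B.4(i) is that observation. Devroye and Wagner (1979), Celisse and Mary-Huard (2018) and Maurer (2022) study leave-out estimates for local rules. Nachum et al. (2026) study lower bounds for $K$-fold cross-validation. These works do not treat the gated ranking risk or the choice among arbitrary class partitions.

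Several of our tools are borrowed. Share systems are the cross-monotonic cost shares of Moulin and Shenker (2001). Lemma B.2 uses the forward and reverse martingale argument of Aden-Ali et al. (2023). Lemma B.3 combines the exchangeable-pair method of Chatterjee (2007) with the entropy decoupling step of Boucheron et al. (2003).

## 6. Conclusion

We determined the worst-case generalization gap attainable by the GMoP ranking objective with $K$ partitions of $C$ classes. Disjoint folds of a suitable size, combined by averaging, attain it.

The results have limits. Thm. 4.3 assumes independent classes and sub-detectors that do not read the names of pseudo-new or new classes. Implementations that normalize a softmax over those names are outside its scope. Thm. 4.2 does allow a softmax over all base names, since the names are fixed there. We do not claim optimal dependence on $L$ or $A$. Finally, Thm. 4.5 shows that a useful guarantee for $d\gg C$ needs assumptions beyond a covering number.

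## A. Proof for the Propositions

### A.1 Proof for Proposition 3.1

Set all classification logits to zero, so both gates equal $1/2$. Let names be uniform on $[0,1]$. An image of the class named $t$ is $x=(t,J)$, with $J$ uniform on $[K]$. Define
$$r_k\big((t,J);B\big)=\max_{t'\in B}\mathbf 1[t=t'\text{ or }J=k].$$
Pseudo-base images have score $1$. Names are almost surely distinct, so pseudo-new images have score $\mathbf 1[J=k]$. Hence $\mathbb E\hat Q=1/(4K)$. On the other hand, $r_{\max}\equiv1$, whose risk is $1/4$. ∎

### A.2 Proof for Proposition 4.1

For a rule that ignores $B$, take $p_x=0$.

For the first score, divide one unit equally among the maximizers of $u(x,\cdot)$ in $B$. A maximizer that lies in $B'\subseteq B$ remains a maximizer, with no more ties, so its share cannot decrease. The score changes only if all maximizers are removed, and their shares sum to one.

For the other two scores, take
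$$p_x(t\mid B)=\frac{w(x,t)}{w_0(x)+\sum_{t'\in B}w(x,t')}.$$
This is a share system with budget one. Let $a=\sum_{t\in B\setminus B'}p_x(t\mid B)$. Let $y$ be the maximum, respectively the sum, of $p_x(t\mid B)$ over $t\in B'$. Then $y\le1-a$ and $r(x;B')=y/(1-a)$. Both $r(x;B')$ and $r(x;B)$ lie in $[y,y+a]$. ∎

## B. Proof for the Generalization Bounds

### B.1 Proof Outline

Define the objective with infinitely many images per class,
$$\tilde Q(\theta)=\frac1K\sum_kQ_\theta(r_k;\mu_{B_k},\mu_{F_k}).$$
The gap in (2) has three parts:

- **Image estimation error**, from replacing $\hat Q$ by $\tilde Q$ (Lemma B.5).
- **Class estimation error**, from replacing each $\mu_{F_k}$ by $\nu$ (Lemma B.6).
- **Hold-out bias**, from replacing each $\mu_{B_k}$ by $\mu$.

The second part is the difficult one, because one class can affect almost every term. We split its influence into the effect of deleting it and the effect of inserting a replacement. The budget bounds the total effect of deletions. Lemma B.2 bounds the effect of insertions in exponential moment. Lemmas B.3 and B.4 turn these bounds into concentration.

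### B.2 Preliminary Lemma

The pair loss lies in $[0,4]$ and is convex in $r$. Changing either measure in $Q_\theta$ therefore changes it by at most four times the total variation distance. Since $y\mapsto y^2$ is $4$-Lipschitz on $[0,2]$,
$$|Q_\theta(r;\alpha,\beta)-Q_\theta(r';\alpha,\beta)|\le4\,\mathbb E_\alpha|r-r'|+4\,\mathbb E_\beta|r-r'|.\tag{5}$$
With respect to $\rho$, the pair loss of each sub-detector is $9$-Lipschitz and the cross-entropy is $2$-Lipschitz.

Call $X$ *$v$-sub-Gaussian* if $\mathbb Ee^{\lambda X}\le e^{\lambda^2v/2}$ for all real $\lambda$. We use three standard facts.

- **Hölder.** A sum of $v_j$-sub-Gaussian variables, with any dependence, is $(\sum_j\sqrt{v_j})^2$-sub-Gaussian.
- **Hoeffding–McDiarmid.** A centered function of independent variables with bounded differences $c_i$ is $\frac14\sum_ic_i^2$-sub-Gaussian.
- **Donsker–Varadhan.** For bounded $V$, $\mathbb E_{\mathbb Q}V\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log\mathbb E_{\mathbb P}e^V$.

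**Lemma B.1 (chaining).** *Let $X_\theta$ be continuous in $\theta$ and $v$-sub-Gaussian for each $\theta$. Suppose $X_\theta-X_{\theta'}$ is $v\rho(\theta,\theta')$-sub-Gaussian whenever $\rho(\theta,\theta')\le2$. Then $\sup_\theta|X_\theta|\le c\sqrt{vD}$ with probability at least $1-\delta$.*

*Proof.* For $j\ge0$, let $\pi_j\theta$ be a nearest point in a $2^{-j}$-net of size at most $(A2^j)^d$. By continuity,
$$X_\theta=X_{\pi_0\theta}+\sum_{j\ge1}(X_{\pi_j\theta}-X_{\pi_{j-1}\theta}).$$
Level $j$ involves at most $(A2^j)^{2d}$ variables, each $3\cdot2^{-j}v$-sub-Gaussian. With probability at least $1-\delta2^{-j-1}$, all of them are at most $c\sqrt{2^{-j}v(j+1)D}$ in absolute value. Sum over $j$. ∎

### B.3 Key Lemmas

We write $B+z$ for the multiset $B$ with $z$ added.

**Lemma B.2 (share of a fresh class).** *Let $p$ be a share system with budget $q$ and values in $[0,1]$. Let $Z_1,\dots,Z_M$ be i.i.d. from $\Pi$, and put $U_j=\int p(z\mid Z_{[j]}+z)\,\Pi(dz)$. Then $\mathbb Ee^{MU_M/8}\le e^q$.*

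*Proof.* Put $Y_j=p(Z_j\mid Z_{[j]})$. All sums below run over $\lfloor M/2\rfloor<j\le M$.

We have $\mathbb E[Y_j\mid Z_1,\dots,Z_{j-1}]=U_{j-1}$, and $e^{-y}\le1-y/2$ on $[0,1]$. Successive conditioning gives
$$\mathbb E\exp\Big(\tfrac12\sum U_{j-1}-\sum Y_j\Big)\le1.$$

Next, let $\mathcal G_j$ be generated by the unordered multiset $Z_{[j]}$ and by $Z_{j+1},\dots,Z_M$. It determines $Y_l$ for every $l>j$. Exchangeability gives $\mathbb E[Y_j\mid\mathcal G_j]\le q/j$. As $e^y\le1+2y$ on $[0,1]$, we get $\mathbb E[e^{Y_j}\mid\mathcal G_j]\le e^{2q/j}$. Conditioning in increasing order of $j$ gives
$$\mathbb E\exp\Big(\sum Y_j\Big)\le\exp\Big(2q\sum\frac1j\Big)\le e^{2q}.$$

By Cauchy–Schwarz, $\mathbb E\exp(\frac14\sum U_{j-1})\le e^q$. The sequence $U_j$ is nonincreasing, so $\sum U_{j-1}\ge MU_M/2$. ∎

**Lemma B.3 (concentration from truncated influences).** *Let $Z=(Z_1,\dots,Z_C)$ have independent coordinates. Let $X=\sum_{i\in I}g_i(Z)$, where $|g_i|\le a$ and $\mathbb E[g_i\mid Z_{-i}]=0$. Let $X^{(i)}$ be $X$ with $Z_i$ replaced by an independent copy, and put*
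$$V_\lambda=\sum_{i\in I}\mathbb E\big[\min\{1,\lambda|X-X^{(i)}|\}\,\big|\,Z\big].$$
*If $\log\mathbb Ee^{V_\lambda/16}\le\lambda v/16$ for all $\lambda>0$, then $X$ is $\max\{4av,128a^2|I|\}$-sub-Gaussian.*

*Proof.* Let $\lambda>0$. Given $Z_{-i}$, the variables $g_i$ and $X^{(i)}$ are independent, so $\mathbb E[g_ie^{\lambda X^{(i)}}]=0$. The pair $(X,X^{(i)})$ is exchangeable. Hence
$$\begin{aligned}\mathbb E[g_ie^{\lambda X}]&\le a\,\mathbb E\big|e^{\lambda X}-e^{\lambda X^{(i)}}\big|=2a\,\mathbb E\big(e^{\lambda X}-e^{\lambda X^{(i)}}\big)_+\\&\le2a\,\mathbb E\big[e^{\lambda X}\min\{1,\lambda|X-X^{(i)}|\}\big].\end{aligned}$$

Put $\psi(\lambda)=\log\mathbb Ee^{\lambda X}$, which is nonnegative because $\mathbb EX=0$. Let $\mathbb Q$ have density $e^{\lambda X-\psi(\lambda)}$. Its relative entropy is $\lambda\psi'-\psi\le\lambda\psi'$. Summing over $i$ and applying Donsker–Varadhan to $V_\lambda/16$ gives
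$$\psi'(\lambda)\le2a\,\mathbb E_{\mathbb Q}V_\lambda\le32a\lambda\psi'(\lambda)+2a\lambda v.$$

For $\lambda\le1/(64a)$, this yields $\psi'(\lambda)\le4av\lambda$, so $\psi(\lambda)\le2av\lambda^2$. For larger $\lambda$, we have $\psi(\lambda)\le\lambda a|I|\le64a^2|I|\lambda^2$. The same argument applies to $-X$. ∎

**Lemma B.4 (disjoint folds).** *Take the classes and fixed folds of Thm. 4.3. Let $f_k(z)=f_k(z;Z_{B_k})$ satisfy $|f_k|\le a$, and put*
$$X=\sum_k\sum_{j\in F_k}\Big(f_k(Z_j)-\int f_k\,d\Pi\Big).$$

*(i) $X$ is $a^2K^2m$-sub-Gaussian.*

*(ii) Let $b\ge a$. Suppose there are deterministic share systems $p_{k,z}$ on classes, each with budget $b$, with the following property. For $i\in B_k$, replacing $Z_i$ by $z'$ changes $f_k(z)$ by at most*
$$\eta_{k,z}+\frac1{|B_k|}\sum_{l\in B_k}\eta_{k,Z_l}+\frac bC,\quad\text{where }\ \eta_{k,z}=p_{k,z}(Z_i\mid Z_{B_k})+p_{k,z}(z'\mid Z_{B_k}+z').\tag{6}$$
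*Then $X$ is $c\,abKm$-sub-Gaussian.*

*Proof.* Given $Z_{B_k}$, the $k$-th inner sum has $m$ independent centered terms, so it is $a^2m$-sub-Gaussian. Hölder's inequality gives (i). This also gives (ii) for $K\le2$.

Let $K\ge3$. Split the folds into at most five groups, each with at most $\lfloor K/3\rfloor$ folds. By Hölder's inequality it suffices to treat one group. From now on $k$ ranges over this group and $X$ is its sum. Let $I$ be the union of its folds, so that $M=|I|\le C/3$. The summand with index $j$ is bounded by $2a$ and is centered given $Z_{-j}$.

**Step 1: influence of one class.** Define the random measure
$$\omega_k=\sum_{j\in F_k}\delta_{Z_j}+m\Pi+\frac{2m}{|B_k|}\sum_{l\in B_k}\delta_{Z_l}.$$
It has mass $4m$, so these measures have total mass $4M$.

Replace $Z_i$ by $z'$, where $i\in I$. In the fold containing $i$, only the $i$-th summand changes, and it changes by at most $2a\le2b$. By (6), the sum over any other fold $k$ changes by at most $\int\eta_{k,z}\,\omega_k(dz)+2bm/C$. Therefore
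$$|X-X^{(i)}|\le4b+\Delta_i+G(z'),$$
where
$$\Delta_i=\sum_{k:\,i\in B_k}\int p_{k,z}(Z_i\mid Z_{B_k})\,\omega_k(dz),\qquad G(z')=\sum_k\int p_{k,z}(z'\mid Z_{B_k}+z')\,\omega_k(dz).$$
The budget gives $\sum_{i\in I}\Delta_i\le4bM$.

**Step 2: the inserted class.** Choose disjoint sets $T_1,T_2\subseteq[C]\setminus I$ of size $M$. Both are contained in every $B_k$ of the group. Let $\omega_k^2$ consist of the weighted atoms of $\omega_k$ indexed by $l\in T_1$, and put $\omega_k^1=\omega_k-\omega_k^2$. For $\tau=1,2$, the measure $\omega_k^\tau$ does not depend on $Z_{T_\tau}$. Hence, given the classes outside $T_\tau$,
$$p^\tau(\cdot\mid\cdot)=\min\Big\{1,\ \lambda\sum_k\int p_{k,z}(\cdot\mid\cdot)\,\omega_k^\tau(dz)\Big\}$$
is a fixed share system with budget $4\lambda bM$ and values in $[0,1]$.

By monotonicity of shares,
$$\min\{1,\lambda G(z')\}\le\sum_{\tau=1}^2p^\tau(z'\mid Z_{T_\tau}+z').$$
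Let $U^\tau$ be the $\Pi$-integral of the $\tau$-th term over $z'$. Lemma B.2, applied conditionally, gives $\mathbb Ee^{MU^\tau/8}\le e^{4\lambda bM}$.

**Step 3: conclusion.** The two steps give $V_\lambda\le8\lambda bM+MU^1+MU^2$. By Cauchy–Schwarz,
$$\log\mathbb Ee^{V_\lambda/16}\le\tfrac12\lambda bM+4\lambda bM=72\lambda bM/16.$$
Apply Lemma B.3 with $v=72bM$ and with $2a$ in place of $a$. Since $a\le b$ and $M\le Km$, the claim follows. ∎

**Lemma B.5 (image estimation error).** *Fix the classes and $K$ disjoint folds of size $m\le C/2$. With probability at least $1-\delta$,*
$$\sup_\theta|\hat Q-\tilde Q|\le c\sqrt{\frac D{nKm}},\qquad\sup_\theta|\widehat{\mathsf{CE}}_b-\mathsf{CE}_b|\le c(1+\ell_c)\sqrt{\frac D{N_b}}.$$

*Proof.* Since $B_k$ and $F_k$ are disjoint, $\mathbb E\hat Q=\tilde Q$. The pairs involving a given image of class $i$ have total weight at most
$$\frac2{nC}+\frac{\mathbf 1[i\in\bigcup_kF_k]}{nKm}.$$
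The squares of these bounds sum to at most $8/(nC)+2/(nKm)\le10/(nKm)$. The pair loss is bounded by $4$ and is $9$-Lipschitz in $\theta$. By McDiarmid's inequality, Lemma B.1 applies with $v=c/(nKm)$.

The empirical cross-entropy averages $N_b$ independent terms, each bounded by $\ell_c$ and $2$-Lipschitz in $\theta$. So Lemma B.1 applies with $v=c(1+\ell_c)^2/N_b$. Use failure probability $\delta/2$ in each case, which changes $D$ by at most a constant factor. ∎

**Lemma B.6 (class estimation error).** *In the setting of Thm. 4.3, with probability at least $1-\delta$,*
$$\sup_\theta\Big|\tilde Q(\theta)-\frac1K\sum_kQ_\theta(r_k;\mu_{B_k},\nu)\Big|\le c\sqrt{\frac{\Lambda D}{Km}}.$$

*Proof.* Condition on the folds. Let $X_\theta$ be the sum in Lemma B.4 for $f_k^\theta(z)=Q_\theta(r_k;\mu_{B_k},\mu_z)$. The difference to be bounded is $X_\theta/(Km)$. We have
$$|f_k^\theta|\le4,\qquad|f_k^\theta-f_k^{\theta'}|\le\min\{4,9\rho(\theta,\theta')\}.$$
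Lemma B.4(i) shows that Lemma B.1 applies to $X_\theta$ with $v=cK^2m$. This proves the claim with $K$ in place of $\Lambda$.

Now let the rules be $L$-stable, with shares $p^\theta_{k,x}$. Suppose $B'$ arises from a multiset of names $B$ by replacing $t$ with $t'$. Comparing both with $B+t'$ and using monotonicity gives
$$|r_k^\theta(x;B)-r_k^\theta(x;B')|\le p^\theta_{k,x}(t\mid B)+p^\theta_{k,x}(t'\mid B+t').\tag{7}$$
For a class $z$ with image distribution $P$, put $p_{k,z}=4\,\mathbb E_{x\sim P}\,p^\theta_{k,x}$, acting on classes through their names. This is a share system with budget $4L$.

When $Z_i$ is replaced, first change the detector and then change $\mu_{B_k}$. By (5) and (7), the first change costs at most the first two terms of (6). The second costs at most $4/|B_k|\le8/C$. Thus $f_k^\theta$ satisfies (6) with $b=8L$. Adding the systems for $\theta$ and $\theta'$ shows that $f_k^\theta-f_k^{\theta'}$ satisfies (6) with $b=16L$.

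By Lemma B.4(ii), $X_\theta$ is $cLKm$-sub-Gaussian and $X_\theta-X_{\theta'}$ is $cLKm\,\rho(\theta,\theta')$-sub-Gaussian. Lemma B.1 proves the claim with $L$ in place of $\Lambda$. Use the better of the two bounds. ∎

### B.4 Formal Proof

**Proof of Theorem 4.3.** The first inequality in (2) is convexity. Since $\mathrm{TV}(\mu,\mu_{B_k})\le m/C$,
$$\frac1K\sum_kQ_\theta(r_k;\mu,\nu)\le\frac1K\sum_kQ_\theta(r_k;\mu_{B_k},\nu)+\frac{4m}C.$$
Apply Lemmas B.5 and B.6, each with failure probability $\delta/2$. They bound the average on the right by $\hat Q(\theta)+c\sqrt{\Lambda D/(Km)}$ for all $\theta$. This proves (2).

Replacing $\nu$ by $\nu'$ costs at most $4\,\mathrm{TV}(\nu',\nu)$. Adding the cross-entropy bound of Lemma B.5 gives (3).

For (4), put $m_*=(\Lambda DC^2/K)^{1/3}$. Then
$$\frac{m_*}C=\sqrt{\frac{\Lambda D}{Km_*}}=\Big(\frac{\Lambda D}{KC}\Big)^{1/3}.$$
Each of $m_*$, $C/K$ and $C/2$ is at least one. So $m$ lies between half their minimum and their minimum. In particular $m/C\le m_*/C$. If the minimum is $m_*$, the square-root term in $\varepsilon$ has the same order. Otherwise $Km\ge C/4$, and that term is at most $c\sqrt{\Lambda D/C}$. ∎

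**Proof of Corollary 4.4.** Given $x$ and $x'$, choose $k$ with $r_k(x')=r_{\max}(x')$. Then
$$0\le1-r_{\max}(x)+r_{\max}(x')\le1-r_k(x)+r_k(x').$$
So $Q_\theta(r_{\max};\mu,\nu)\le\sum_kQ_\theta(r_k;\mu,\nu)$, and (2) gives the first claim.

For a common nondecreasing rule, $r_k(x)\le r_{\max}(x)\le r^\theta(x;t_{[C]})$. The folds are disjoint, so stability gives $\frac1K\sum_k|r_{\max}(x)-r_k(x)|\le L/K$ for every $x$. Combine (5) and (2). ∎

**Proof of Theorem 4.2.** Here $m=C/K$, so $nKm=N_b$. By Lemma B.5 and the definition of $\mathsf{Shift}$, it suffices to bound $\sup_\theta|\tilde Q-\bar Q|$ with failure probability $\delta/2$. This difference is zero when $K=C$.

If the rule ignores names, all sub-detectors equal $r_1$. Then $\tilde Q$ is the uniform average of $Q_\theta(r_1;\mu_{Z_i},\mu_{Z_j})$ over ordered pairs in different folds, and $\bar Q$ is the average over all pairs $i\ne j$. They differ by at most $4(m-1)/(C-1)\le4/K$. We turn to a general stable rule.

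**Step 1: a reference value.** Fix $\theta$. Let $Q^*$ be the average over $j\in[C]$ of
$$\mathbb E_{(x,t)\sim\mu,\ (x',t')\sim\mu_{Z_j}}\Big[\varphi_b\,\big(1-r^\theta(x;t_{[C]})+r^\theta(x';t_{[C]\setminus\{j\}})\big)^2\,\varphi_n\Big].$$
It does not depend on the folds. For $i\ne j$, put $W_{ji}=L^{-1}\,\mathbb E_{x'\sim P_j}\,p_{x'}(t_i\mid t_{[C]\setminus\{j\}})$, so that $\sum_{i\ne j}W_{ji}\le1$. Define
$$H=\sum_j\sum_{i\ne j}W_{ji}\,\mathbf 1[i\text{ and }j\text{ share a fold}].$$
We transform $\tilde Q$ into $Q^*$ by three replacements:

1. Replacing each $\mu_{B_k}$ by $\mu$ costs at most $4/K$.
2. Replacing $r_k(x)$ by $r^\theta(x;t_{[C]})$ costs at most $4L/K$, by stability and disjointness.
3. For $j\in F_k$, replacing $r_k(x')$ by $r^\theta(x';t_{[C]\setminus\{j\}})$ costs at most $4LH/C$ in total.

Thus $|\tilde Q-Q^*|\le8L/K+4LH/C$. Over the random folds, $\mathbb E\tilde Q=\bar Q$ and $\mathbb EH\le C/K$. Hence $|\bar Q-Q^*|\le12L/K$, and
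$$|\tilde Q-\bar Q|\le20L/K+4LH/C.\tag{8}$$

**Step 2: the tail of $H$.** Generate the folds by placing the classes at random in $C$ slots, with $m$ slots per fold. Call an edge on $[C]$ *internal* if its ends share a fold.

Consider a forest with $s$ edges and $q\le C/2$ nontrivial components. Condition on the slot of one root in each such component. Their other $s$ vertices have
$$(C-q)(C-q-1)\cdots(C-q-s+1)\ge\big((C-q)/e\big)^s$$
equally likely placements. At most $m^s$ of these make every edge internal. That event therefore has probability at most $(2e/K)^s$.

Let $Y$ count the internal edges of a fixed forest. Expanding $2^Y$ over subsets of its edges gives
$$\mathbb E2^Y\le(1+2e/K)^C\le e^{2eC/K}.$$

Split $H=H_<+H_>$ according to whether $i<j$ or $i>j$. Let each $j$ choose a parent $i<j$ with probability $W_{ji}$, and no parent with the remaining probability, independently of the folds. The result is a forest, and $H_<$ is its expected number of internal edges given the folds. By Jensen's inequality, $\mathbb E2^{H_<}\le e^{2eC/K}$. The same holds for $H_>$. Cauchy–Schwarz then gives $\mathbb E2^{H/2}\le e^{2eC/K}$. So $H\le c(C/K+y)$ with probability at least $1-e^{-y}$.

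**Step 3: uniformity.** Take $y=d\log(AK)+\log(2/\delta)$ and a union bound over a $1/K$-net of $\Theta$. Both $\tilde Q$ and $\bar Q$ are $9$-Lipschitz, so passing from the net to all of $\Theta$ adds at most $18/K$ to (8). ∎

## C. Proof for the Lower Bound

Set all classification logits to zero. Both gates then equal $1/2$, and the base cross-entropy has no generalization gap. We omit the gate factor $1/4$ until the end. Let
$$\bar m=\mathbb E\,\frac1K\sum_k|F_k|.$$
We construct one instance that penalizes large $\bar m$ and one that penalizes small $\bar m$. Both use a common rule $\max_{t\in B}u(x,t)$, which is $1$-stable. In both, every image of a class equals its name, so $n$ plays no role.

**Instance 1: large pseudo-new sets.** Let names be uniform on $[2C]$, and use the single hypothesis $u(x,t)=\frac12\mathbf 1[x=t]$. Put $\gamma=1-1/(2C)$.

A pseudo-base image has score $1/2$. A pair has loss $1$ if its pseudo-new name occurs in $t_{B_k}$, and loss $1/4$ otherwise. Given the design,
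$$\mathbb E\hat Q=\frac14+\frac3{4K}\sum_k\big(1-\gamma^{C-|F_k|}\big).$$

Let $S$ be the set of distinct base names. Every mixture has the form $r=\frac12\mathbf 1_S-\zeta$, where $\zeta\ge0$ vanishes outside $S$. For $x\in S$, put $\beta(x')=\frac12+\frac12\mathbf 1_S(x')$. Then
$$\big(1-r(x)+r(x')\big)^2\ge\beta(x')^2+2\beta(x')\big(\zeta(x)-\zeta(x')\big)\ge\beta(x')^2+\zeta(x)-2\zeta(x').$$
Each point of $S$ has $\mu$-mass at least $1/C$ and $\nu$-mass $1/(2C)$. So $\mathbb E_\mu\zeta\ge2\,\mathbb E_\nu\zeta$, and every mixture has risk at least $\frac14+\frac34\nu(S)$.

We have $\mathbb E\nu(S)=1-\gamma^C$. Using $\gamma^C\ge1/2$ and $\gamma^{-j}-1\ge j/(2C)$, the expected gap is at least
$$\mathbb E\,\frac3{4K}\sum_k\gamma^C\big(\gamma^{-|F_k|}-1\big)\ge\frac{3\bar m}{16C}.\tag{9}$$

**Instance 2: small pseudo-new sets.** A name consists of a tag uniform on $[0,1]$, an index $J$ uniform on $[d]$, and a uniform sign $\xi$, all independent. For $\theta\in\{\pm1\}^d$, put $y_\theta(x)=(1-\theta_J\xi)/2$. Let $u_\theta(x,t)=1$ if $x=t$, and $u_\theta(x,t)=y_\theta(x)$ otherwise.

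On a fresh class, all sub-detectors almost surely equal $y_\theta$, and so does every mixture. Since $r\le1$ on base images, every mixture has risk at least $\mathbb E_\nu\,y_\theta^2=1/2$.

In the training objective, pseudo-base images have score $1$. Hence, almost surely,
$$\hat Q(\theta)=\sum_iw_i\,y_\theta(t_i),\qquad w_i=\frac1K\sum_k\frac{\mathbf 1[i\in F_k]}{|F_k|}.$$
The weights sum to one and are supported on $M=|\bigcup_kF_k|$ indices. Maximizing over $\theta$ gives a gap of at least
$$\frac12\sum_{j=1}^d\Big|\sum_iw_i\,\xi_i\,\mathbf 1[J_i=j]\Big|.$$

Given the design, the expectation of this expression is convex and symmetric in the $M$ weights. It is therefore at least its value at equal weights, which is $\frac d{2M}\mathbb E|T|$ for $T=\sum_{i\le M}\xi_i\mathbf 1[J_i=1]$.

With $\kappa=M/d$, we have $\mathbb ET^2=\kappa$ and $\mathbb ET^4\le\kappa+3\kappa^2$. Hölder's inequality gives
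$$\mathbb E|T|\ge\frac{(\mathbb ET^2)^{3/2}}{(\mathbb ET^4)^{1/2}}\ge\frac\kappa{\sqrt{1+3\kappa}}.$$
The conditional expected gap is thus at least $\frac12(1+3M/d)^{-1/2}$. This is convex and decreasing in $M$, and $\mathbb EM\le\min\{C,K\bar m\}$. By Jensen's inequality, the expected gap is at least
$$\frac14\min\Big\{1,\sqrt{\frac d{\min\{C,K\bar m\}}}\Big\}.\tag{10}$$

**Combining the instances.** If $\bar m\ge(dC^2/K)^{1/3}$, then (9) is at least $\frac3{16}(d/(KC))^{1/3}$. Otherwise (10) is at least $\frac14\min\{1,(d/(KC))^{1/3}\}$. In both cases, (10) is at least $\frac14\min\{1,\sqrt{d/C}\}$. One of the two instances therefore has expected gap at least
$$\frac3{32}\min\Big\{1,\Big(\frac d{KC}\Big)^{1/3}+\sqrt{\frac dC}\Big\}.$$
Restoring the gate factor gives the constant $3/128>1/50$, which proves Theorem 4.5. ∎
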